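# A Step-Size Rule That Almost Surely Removes the Maratos Effect along Superlinear SQP Directions in Nonlinear Second-Order Cone and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential quadratic programming (SQP) methods are commonly made globally convergent by a line search on the $l_1$ penalty function. This search may reject the unit step arbitrarily near a solution, which is the Maratos effect. The known remedies alter the direction, the merit function or the acceptance test. In this paper, we show that altering the trial step sizes is enough. In the SQP method of Kato and Fukushima for nonlinear second-order cone programming, we replace the trial steps $1,\beta,\beta^2,\dots$ by a randomly shifted grid that starts slightly below one. We take the Armijo constant below $1/2$. As in the usual global theory, we assume that the subproblems have KKT points and that the iterates, the multipliers, the matrices and their inverses are bounded.

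For any given point $x^*$, the following then holds with probability one. If the iterates converge to $x^*$ and the full steps would be superlinear, then the first trial step is eventually always accepted and the convergence is Q-superlinear. No constraint qualification, strict complementarity or second-order condition is added, and semidefinite constraints are allowed.

We apply this at strongly regular solutions where the Hessian of the Lagrangian is positive definite and the second derivatives are Lipschitz. There we obtain, almost surely, Q-superlinear convergence for the damped BFGS formula and, with another choice of the first trial step, R-quadratic convergence for exact Hessians. For exact Hessians and $C^3$ data, a deterministic rule gives the same rate.

## Contents

1. Introduction
2. Nonlinear Second-Order Cone Program
3. Sequential Quadratic Programming Algorithm with Shortened Trial Steps
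4. Newton and Quasi-Newton Formulas
5. Concluding remarks

Appendix A. Proof of Lemma 6

## 1 Introduction

Kato and Fukushima [16, 17] extended the SQP method of Han [15] to nonlinear second-order cone programming (NSOCP). Correa and Ramírez [8] gave a similar method for nonlinear semidefinite programming (NSDP). These methods solve one convex subproblem per iteration and search along its solution on an exact penalty function. The R-quadratic rate in [16, Theorem 2] is obtained under the hypothesis that all late step sizes equal one. Such steps were observed in the experiments of [16], but the line search does not guarantee them.

For smooth unconstrained minimization, Dennis and Moré [9] showed that superlinear directions eventually pass the line search test with unit step near a nondegenerate minimizer. Maratos [19] found that this fails for nonsmooth penalty functions. Three kinds of remedy have been developed since:

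- correcting the direction or searching along an arc [20, 13];
- changing the merit function [23, 3];
- relaxing the acceptance test [7, 21, 1].

Recent methods still rely on these devices. Luo and Wächter [18] use second-order corrections for nondegenerate, strictly complementary second-order cone programs, and Dimou and O'Neill [11] use them for equality constraints. The work closest in aim to ours is that of Berahas, Bollapragada and Shi [1]. They treat equality constraints and retain the classical method except for a modified line search condition.

In this paper, we leave the subproblem, the penalty function, the penalty update and the monotone Armijo test of [16] as they are, with Armijo constant below $1/2$. Only the trial step sizes change. Under the assumptions of the global convergence theorem of [16], we prove the following.

- For each given limit point, a randomized rule almost surely turns superlinear directions into Q-superlinearly convergent iterates (Theorem 2). Every late iteration costs one subproblem and one evaluation of the penalty function. The limit may be degenerate, and the matrices may be produced in any manner from past information.
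- At a strongly regular solution with positive definite Hessian of the Lagrangian and Lipschitz second derivatives, exact Hessians give R-quadratic convergence almost surely. For $C^3$ data, a deterministic rule gives this rate with no exceptional runs (Theorem 3).
- At the same solutions, the damped BFGS formula gives Q-superlinear convergence almost surely (Theorem 4).

None of these results requires strict complementarity. We know of no earlier result of this kind even for ordinary nonlinear programs.

The mechanism is as follows. A good step is rejected only when the iterate is very close, relative to its error, to a kink of the penalty function. A step slightly shorter than one keeps a fraction of the old error, and its random length prevents this fraction from being cancelled. The relative distance to the kinks therefore shrinks at most geometrically, unless the iterates stay on a kink in a harmless way. The error itself shrinks faster.

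Two ingredients have precedents. Corrections are known to be needed only near the feasible set [6], and step sizes that approach one from below are familiar from interior point methods [12].

The paper is arranged as follows. Section 2 states the problem. Subsections 3.1, 3.2 and 3.3 give the algorithm, its global convergence and the main theorem. Section 4 treats the two formulas for the matrices used in [16] and gives an example. Section 5 contains concluding remarks, and Appendix A proves a geometric lemma.

We write $z=(z_0,\bar z)$ for the splitting of a vector into its first and remaining components, and $\|\cdot\|$ for the Euclidean norm. Symmetric matrices are identified isometrically with vectors. Constants, including those in $O(\cdot)$, may depend on the run of the algorithm but not on the iteration index.

## 2 Nonlinear Second-Order Cone Program

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad h(x)\in K:=K_1\times\cdots\times K_J, \tag{1}$$

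where $f,g,h$ are twice continuously differentiable on $\Re^n$. Each $K_j$ is a second-order cone $\{z\mid z_0\ge\|\bar z\|\}$, possibly the half-line. Since it costs nothing, we also allow $K_j$ to be a cone of positive semidefinite matrices.

Put $G:=(g,h)$, $y:=(\lambda,\mu)$ and $L(x,y):=f(x)-y^TG(x)$. The KKT conditions are

$$\nabla_xL(x,y)=0,\quad g(x)=0,\quad h(x)\in K,\quad \mu\in K,\quad \mu^Th(x)=0. \tag{2}$$

For a second-order cone, let $\varphi_j(z):=\max\{0,\|\bar z\|-z_0\}$ and $|\mu_j|_*:=\mu_{j0}$. For a semidefinite cone, let $\varphi_j(z):=\max\{0,-\lambda_{\min}(z)\}$ and let $|\mu_j|_*$ be the trace of $\mu_j$. Define

$$|y|_*:=\max\Big\{\max_i|\lambda_i|,\ \max_j|\mu_j|_*\Big\},\qquad Y_\alpha:=\{y\mid \mu\in K,\ |y|_*\le\alpha\}.$$

The $l_1$ penalty function is

$$P_\alpha(x):=f(x)+\alpha\Big(\sum_i|g_i(x)|+\sum_j\varphi_j(h_j(x))\Big)=\max_{y\in Y_\alpha}L(x,y). \tag{3}$$

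Its directional derivative at a point $x^*$ is the sublinear function

$$D(v):=\max\{\nabla_xL(x^*,y)^Tv\mid y\in Y_\alpha,\ L(x^*,y)=P_\alpha(x^*)\}.$$

We need three facts about $D$. First, it is semialgebraic in $(\alpha,v)$, whatever $f,g,h$ are. Second, $D\ge0$ if $(x^*,y^*)$ satisfies (2) with $y^*\in Y_\alpha$. Third,

$$P_\alpha(x^*+v)=P_\alpha(x^*)+D(v)+O(\|v\|^2). \tag{4}$$

To verify (4), note that the norm is smooth away from the origin and positively homogeneous at the origin. For matrices we have $\lambda_{\min}(Z+U)=\lambda_{\min}(Z)+\lambda_{\min}'(Z;U)+O(\|U\|^2)$ by [26]. Such expansions are preserved under composition with the smooth and the piecewise linear maps in (3).

## 3 Sequential Quadratic Programming Algorithm with Shortened Trial Steps

### 3.1 Algorithm

At an iterate $x^k$ we choose a symmetric positive definite matrix $M_k$ and solve

$$\min\ \nabla f(x^k)^T\Delta x+\tfrac12\Delta x^TM_k\Delta x\quad\text{s.t.}\quad G(x^k)+\nabla G(x^k)^T\Delta x\in\{0\}\times K. \tag{5}$$

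A feasible $\Delta x^k$ and a vector $y^k=(\lambda^k,\mu^k)$ form a KKT pair of (5) if

$$\nabla_xL(x^k,y^k)+M_k\Delta x^k=0,\quad \mu^k\in K,\quad y^{kT}\big(G(x^k)+\nabla G(x^k)^T\Delta x^k\big)=0. \tag{6}$$

We write $q_k:=\Delta x^{kT}M_k\Delta x^k$. The Armijo test of [16] is

$$P_{\alpha_{k+1}}(x^k)-P_{\alpha_{k+1}}(x^k+t\Delta x^k)\ge\sigma tq_k. \tag{7}$$

**Algorithm 1**

**Step 0** Choose $x^0$, $\alpha_0>0$, $\hat\alpha>0$, $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. Set $k:=0$.

**Step 1** Choose $M_k$ and compute a KKT pair $(\Delta x^k,y^k)$ of (5). Stop if $\Delta x^k=0$.

**Step 2** Set $\alpha_{k+1}:=\alpha_k$ if $\alpha_k\ge|y^k|_*$, and $\alpha_{k+1}:=|y^k|_*+\hat\alpha$ otherwise.

**Step 3** Compute a number $\eta_k\in(0,1]$ and draw $\xi_k$ uniformly from $[0,1)$. Let $t_k$ be the first of the numbers

$$t=\frac1{1+\eta_k\beta^{-(r+\xi_k)}},\qquad r=0,1,2,\dots, \tag{8}$$

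that satisfies (7).

**Step 4** Set $x^{k+1}:=x^k+t_k\Delta x^k$, increase $k$ by one and return to Step 1.

The shift $\xi_k$ is independent of the $\sigma$-field $\mathcal F_k$ generated by everything computed before it is drawn. Our general choice of $\eta_k$ is

$$\eta_0:=1,\qquad \eta_{k+1}:=\min\Big\{1,\ \frac{\eta_k}2+\frac{\|\Delta x^{k+1}-(1-t_k)\Delta x^k\|}{\|\Delta x^k\|}\Big\}. \tag{9}$$

We also consider a deterministic replacement for Step 3, based on a test of Goldstein type [14]. Fix $\sigma'\in(\sigma,\frac12)$.

**Step 3′** Compute $\eta_k\in(0,1]$ and put $\bar t:=1/(1+\eta_k)$. If $\bar t$ satisfies (7), set $t_k:=\bar t$. Otherwise, find by bisection a number $t_k\in(0,\bar t)$ that satisfies (7) and

$$P_{\alpha_{k+1}}(x^k)-P_{\alpha_{k+1}}(x^k+t_k\Delta x^k)\le\sigma't_kq_k. \tag{10}$$

In either version, we call an iteration *successful* if its first trial step is accepted. We call it *good* if it is successful or satisfies (10). We put $\tau_k:=(1-t_k)/t_k$. Then $\tau_k\ge\eta_k$ always, and $\tau_k\le\eta_k/\beta$ at successful iterations.

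### 3.2 Global Convergence

If the algorithm stops, then $(x^k,y^k)$ satisfies (2). We therefore consider infinite runs, under the assumptions of [16, Theorem 1].

**(A.1)** Every subproblem has a KKT pair.

**(A.2)** The sequence $\{(x^k,y^k)\}$ is bounded.

**(A.3)** There are $\gamma,\Gamma>0$ with $\gamma I\preceq M_k\preceq\Gamma I$ for all $k$.

The next lemma collects the basic inequalities. Let $\hat f_k:=f(x^k)+\nabla f(x^k)^T\Delta x^k$.

**Lemma 1** *Let $\alpha\ge\alpha_{k+1}$. Let $\Lambda>0$ satisfy $\|\nabla^2_{xx}L(x,y)\|\le2\Lambda$ for all $x\in[x^k,x^k+\Delta x^k]$ and $y\in Y_\alpha$. Then, for $y\in Y_\alpha$ and $t\in[0,1]$,*

$$L(x^k,y)+\nabla_xL(x^k,y)^T\Delta x^k\le\hat f_k=L(x^k,y^k)-q_k\le P_\alpha(x^k)-q_k, \tag{11}$$

$$P_\alpha(x^k+t\Delta x^k)\le(1-t)P_\alpha(x^k)+t\hat f_k+\Lambda t^2\|\Delta x^k\|^2. \tag{12}$$

**Proof** The left side of (11) equals $\hat f_k-y^T(G(x^k)+\nabla G(x^k)^T\Delta x^k)$. This is at most $\hat f_k$ because $K$ is self-dual, and equality holds for $y=y^k$. The rest of (11) follows from (6) and $y^k\in Y_\alpha$.

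Taylor's theorem and (11) give $L(x^k+t\Delta x^k,y)\le(1-t)L(x^k,y)+t\hat f_k+\Lambda t^2\|\Delta x^k\|^2$. Maximizing over $y\in Y_\alpha$ yields (12). ■

By Lemma 1, the decrease of the penalty function divided by $tq_k$ is at least $1-\Lambda t\|\Delta x^k\|^2/q_k$. This quotient is continuous in $t>0$, so Steps 3 and 3′ terminate.

**Theorem 1** *Suppose that (A.1)–(A.3) hold. For either Step 3 or Step 3′, and for any values of $\eta_k$ and $\xi_k$, the parameters $\alpha_k$ eventually equal a constant $\alpha$, the step sizes are bounded away from zero, and $\Delta x^k\to0$. Every accumulation point of $\{(x^k,y^k)\}$ satisfies (2).*

**Proof** Every increase of $\alpha_k$ is at least $\hat\alpha$, so (A.2) permits only finitely many. By (6), (A.2) and (A.3), the sequence $\{\Delta x^k\}$ is bounded. Hence one $\Lambda$ serves for all $k$ in Lemma 1. The decrease is at least $\frac12tq_k$ whenever

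$$t\le t_\circ:=\min\{1/2,\ \gamma/(2\Lambda)\}.$$

The first number in (8) is at least $\beta/2$, and each later one is at least $\beta$ times its predecessor. Thus $t_k\ge\beta t_\circ$ in Step 3, while $t_k\ge t_\circ$ in Step 3′. Summing (7) gives $\sum q_k<\infty$. Hence $\Delta x^k\to0$, and we may pass to the limit in (5) and (6). ■

### 3.3 Local Convergence

Fix a point $x^*$ and put

$$v^k:=x^k-x^*,\quad w^k:=v^k+\Delta x^k,\quad e_k:=\|v^k\|,\quad \epsilon_k:=\frac{\|w^k\|}{e_k},\quad \rho_k:=\prod_{i<k}(1-t_i).$$

The only further assumption in this subsection is that the directions are superlinear.

**(A.4)** $x^k\to x^*$ and $\epsilon_k\to0$.

By Theorem 1, the limit $x^*$ is a stationary point. Hence $e_k>0$, since the algorithm would stop at $x^*$. Under (A.1)–(A.4), we have $\|\Delta x^k\|/e_k\to1$, and $q_k/e_k^2$ stays between two positive constants. For $t=1/(1+\tau)$ we have

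$$x^k+t\Delta x^k-x^*=(1-t)v^k+tw^k=(1-t)(v^k+w^k/\tau). \tag{13}$$

In particular, $e_{k+1}\le e_k$ for large $k$. With $\alpha$ as in Theorem 1, we write $\Pi(x):=P_\alpha(x)-f(x^*)$ and $\Pi_k:=\Pi(x^k)$.

**Lemma 2** *Suppose that (A.1)–(A.4) hold. Then:*

(a) *$\Pi_k\ge(\frac12-o(1))q_k$.*

(b) *$\hat f_k-f(x^*)\le-\frac12v^{kT}\nabla^2_{xx}L(x^*,y^k)v^k+o(e_k^2)$, and $D(w^k)=O(e_k^2)$.*

(c) *There is a constant $B$ such that, if $k$ is large and $\Pi_k\ge Be_k^2$, then every $t\in(0,1]$ satisfies (7).*

**Proof** (a) Let $y^*\in Y_\alpha$ be an accumulation point of $\{y^k\}$ and put $W:=\nabla^2_{xx}L(x^*,y^*)$. Since $(x^*,y^*)$ satisfies (2),

$$\Pi_k\ge L(x^k,y^*)-f(x^*)=\tfrac12v^{kT}Wv^k+o(e_k^2).$$

Using (11) with $y=y^*$ and $\Delta x^k=-v^k+o(e_k)$, we also get

$$\Pi_k\ge q_k-\tfrac12v^{kT}Wv^k+o(e_k^2).$$

Adding the two inequalities proves (a).

(b) We have $\hat f_k=L(x^k,y^k)+\nabla_xL(x^k,y^k)^T(w^k-v^k)$. The term containing $w^k$ is $o(e_k^2)$ by (6). Taylor's theorem and $L(x^*,y^k)\le f(x^*)$ give the first claim. The second follows from (12) with $t=1$ and from (4).

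(c) By (12) and (b), the decrease is at least $t(\Pi_k-O(e_k^2))$, and $q_k=O(e_k^2)$. ■

The next lemma shows that damped steps with a small decrease cannot continue for long. They reduce the squared error faster than the penalty function, so Lemma 2(c) soon applies.

**Lemma 3** *Suppose that (A.1)–(A.4) hold. There is an integer $N$ such that any $N$ consecutive, sufficiently late, good iterations include a successful one.*

**Proof** Fix $\kappa\in(2\sigma',1)$. For large $k$, we have $\sigma'q_k\le\kappa\Pi_k$ by Lemma 2(a), and $\epsilon_k\le1-\kappa$. If (10) holds, it follows with (13) that

$$\Pi_{k+1}\ge(1-\kappa t_k)\Pi_k,\qquad e_{k+1}\le(1-\kappa t_k)e_k.$$

The quotient $\Pi_k/e_k^2$ then grows at least by the factor $1/(1-\kappa\beta t_\circ)>1$. This quotient is bounded below by a positive constant by Lemma 2(a). It is less than $B$ at unsuccessful iterations by Lemma 2(c). ■

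We now show that the random shift produces enough good iterations.

**Lemma 4** *Let Step 3 be used. With probability one, if (A.1)–(A.4) hold, then the set of successful iterations has positive lower density.*

**Proof** Let $p_k$ be the Lebesgue measure of the set of shifts that would make iteration $k$ good. It is $\mathcal F_k$-measurable. We first prove that $\liminf p_k>0$ on every run satisfying (A.1)–(A.4). By Lemma 2(c), we may assume $\Pi_k<Be_k^2$.

Let $\pi(t):=\Pi(x^k+t\Delta x^k)$. By (3), the function $\pi(t)+\Lambda t^2\|\Delta x^k\|^2$ is convex on $[0,1]$. Its absolute value there is $O(e_k^2)$. Indeed, (12) and Lemma 2(b) give the upper bound, while (4) and $D\ge0$ give the lower bound. By convexity, its slopes at $t$ are $O(e_k^2/(t(1-t)))$.

Substitute $t(u):=1/(1+\exp u)$, so that $|t'(u)|=t(1-t)$. It follows that

$$\psi(u):=\pi(0)-\pi(t(u))-\sigma't(u)q_k$$

is Lipschitz on $\Re$ with constant $O(e_k^2)$.

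Let $u_1$ be the smallest $u\ge\log\eta_k$ with $\psi(u)\ge0$. We have $\psi>0$ where $t(u)=t_\circ$, and $t(\log\eta_k)\ge\frac12\ge t_\circ$. So $u_1$ exists and $t(u_1)\ge t_\circ$. Put $b:=\log(1/\beta)$. The Lipschitz bound yields $a\in(0,b)$, independent of $k$, such that

$$\psi(u)\ge-(\sigma'-\sigma)t(u)q_k\quad\text{whenever } |u-u_1|\le a.$$

For these $u$, the step $t(u)$ satisfies (7).

The trial steps (8) correspond to $u=\log\eta_k+(r+\xi_k)b$. There are two cases.

(i) If $u_1\le\log\eta_k+a$, then every shift below $a/b$ makes the iteration successful.

(ii) Otherwise, a set of shifts of measure $a/b$ places a trial point in $(u_1-a,u_1)$. The search then stops at some $u<u_1$. There $\psi(u)<0$, so (10) holds.

Thus $p_k\ge a/b$ for large $k$.

Next fix a rational $p\in(0,1)$ and an integer $N$. Call $k$ *marked* if iteration $k$ is good, or $p_k<p$, or the run has ended. Given $\mathcal F_k$, this has probability at least $p$. Hence, given $\mathcal F_{iN}$, all of $iN,\dots,iN+N-1$ are marked with probability at least $p^N$. By the strong law for bounded martingale differences, such $i$ have lower density at least $p^N$ almost surely.

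Almost surely this holds for all $p$ and $N$ at once. On a run satisfying (A.1)–(A.4), we take $p<\liminf p_k$ and the integer $N$ of Lemma 3. ■

The next lemma expresses the absence of cancellation. It needs no convergence assumption.

**Lemma 5** *Let Step 3 be used. Let $\Psi$ be a homogeneous polynomial of degree $d$ on $\Re^n$ with $\mathcal F_j$-measurable coefficients. With probability one, an infinite run has one of the following properties:*

(i) *$\Psi$ vanishes on the line $v^k+\Re w^k$ for every $k\ge j$.*

(ii) *There is $C>0$ such that $|\Psi(v^k)|\ge C^{-k}\rho_k^d$ for all large $k$.*

**Proof** We may assume $d\ge1$. With $b=\log(1/\beta)$, every Borel set $A\subset\Re$ satisfies

$$\Pr(\log\tau_k\in A\mid\mathcal F_k)\le\sum_{r\ge0}\Pr\big(\log\eta_k+(r+\xi_k)b\in A\mid\mathcal F_k\big)\le|A|/b. \tag{14}$$

Suppose that $\Psi$ does not vanish identically on the line of some iteration. By (13) and (14), almost surely $\Psi(v^k)\ne0$ at all later iterations.

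Put $X_k:=1$ if $\Psi(v^k)=0$ or the run has ended. Otherwise, factor $\Psi(v^k+aw^k)=\Psi(v^k)\prod_{i=1}^d(1-z_ia)$ with complex $z_i$, and put

$$X_k:=\prod_{i=1}^d|1-z_i/\tau_k|^{-1/(2d)}\le\frac1d\sum_{i=1}^d\big|1-|z_i|/\tau_k\big|^{-1/2}.$$

The numbers $z_i$ are determined before $\xi_k$ is drawn. Hence (14) gives

$$E[X_k\mid\mathcal F_k]\le A_0:=2+\frac1b\int_{-1}^1|1-\exp u|^{-1/2}\,du<\infty.$$

Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\prod_{i=j}^{k-1}X_i\le(2A_0)^k$ for large $k$. When $\Psi(v^k)\ne0$, (13) gives

$$|\Psi(v^{k+1})|/\rho_{k+1}^d=X_k^{-2d}\,|\Psi(v^k)|/\rho_k^d.$$

So (ii) holds almost surely whenever (i) fails. ■

The last lemma connects polynomials with the kinks of the penalty function. It is proved in Appendix A.

**Lemma 6** *There is a finite set $\mathcal P$ of polynomials $\Psi(\alpha,v)$, homogeneous in $v$ and depending only on the problem and $x^*$, with the following property. For each $\alpha>0$ with $D\ge0$, there are $c>0$ and an integer $\nu\ge1$ such that*

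$$D(\tau v+w)=0\quad\text{for all }\tau\ge\min\{\theta,\ \|w\|/\theta\}$$

*whenever $\|v\|=1$, $\|w\|\le1$, $0<\delta\le1$, $0<\theta\le c\delta$, and*

(a) *each $\Psi(\alpha,\cdot)$ with $\Psi\in\mathcal P$ either vanishes on $v+\Re w$ or satisfies $|\Psi(\alpha,v)|\ge\delta$;*

(b) *$D(v)<\theta^\nu$ and $D(w)<\theta^\nu$.*

Together, these lemmas give a criterion for acceptance of the first trial step.

**Proposition 1** *Let Step 3 be used. With probability one, all late iterations are successful on every run that satisfies (A.1)–(A.4) and the following conditions:*

(i) *$\eta_k\to0$;*

(ii) *$e_k=O(C^k\rho_k)$ for some $C>0$;*

(iii) *either $\eta_k\ge2^{-k}$ for all $k$, or $(\epsilon_k/\eta_k)^{1/k}\to0$.*

**Proof** At successful iterations, (13) gives $e_{k+1}/e_k\le\eta_k/\beta+\epsilon_k\to0$. At the other late iterations, $e_{k+1}\le e_k$. Lemma 4 therefore yields

$$e_k^{1/k}\to0. \tag{15}$$

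We apply Lemma 5 to the countably many polynomials $\Psi(\alpha_j,\cdot)$, where $\Psi\in\mathcal P$ and $j\ge0$. On the given run, choose $j$ with $\alpha_j=\alpha$. By (ii), there is $C_1>1$ such that condition (a) of Lemma 6 holds for large $k$ with

$$v=v^k/e_k,\qquad w=w^k/e_k,\qquad\delta=C_1^{-k}.$$

Take $C_2>\max\{C_1,2\}$ and $\theta:=C_2^{-k}$. For large $k$ we have $\theta\le c\delta$, and (iii) gives $\min\{\theta,\epsilon_k/\theta\}\le\eta_k$.

If $\Pi_k\ge Be_k^2$, iteration $k$ is successful by Lemma 2(c). Otherwise, (4) gives $D(v)=O(e_k)$, and Lemma 2(b) gives $D(w)=O(e_k)$. By (15), both numbers are below $\theta^\nu$ for large $k$.

Let $\tilde x$ be the first trial point. Lemma 6 and (13) show that $D(\tilde x-x^*)=0$. Since $\|\tilde x-x^*\|=o(e_k)$, (4) gives $\Pi(\tilde x)=o(e_k^2)$. By Lemma 2(a),

$$P_\alpha(x^k)-P_\alpha(\tilde x)\ge\big(\tfrac12-o(1)\big)q_k\ge\sigma q_k$$

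for large $k$. So the first trial step satisfies (7). ■

We can now establish the main theorem.

**Theorem 2** *Let Algorithm 1 be used with Step 3 and rule (9), and let $x^*$ be given. With probability one, if the run satisfies (A.1)–(A.4), then the first trial step is accepted for all large $k$, $t_k\to1$, and*

$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=0.$$

**Proof** Let $\hat\epsilon_k$ be the quotient of norms in (9). Its numerator equals $\|w^{k+1}-w^k\|$, so $\hat\epsilon_k\to0$. Hence $\eta_k\to0$. Clearly $\eta_k\ge2^{-k}$.

For large $k$ we have $\eta_{k+1}=\eta_k/2+\hat\epsilon_k$. Since $1-t_k\ge\eta_k/2$, we obtain

$$\frac{\|\Delta x^{k+1}\|}{\|\Delta x^k\|}\le1-t_k+\hat\epsilon_k\le(1-t_k)\Big(1+\frac{2\hat\epsilon_k}{\eta_k}\Big)=2(1-t_k)\frac{\eta_{k+1}}{\eta_k}.$$

The product of these inequalities telescopes and gives $e_k=O(2^k\rho_k)$. By Proposition 1, all late iterations are successful. Therefore $1-t_k\le\eta_k/\beta\to0$ and $e_{k+1}/e_k\le\eta_k/\beta+\epsilon_k\to0$. ■

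The exceptional null set may depend on $x^*$. There are only countably many isolated stationary points, so one null set serves for all of them.

## 4 Newton and Quasi-Newton Formulas

We now verify (A.4) for the two choices of $M_k$ tested in [16].

**(A.5)** The pair $(x^*,y^*)$ is a strongly regular solution of (2), the matrix $W:=\nabla^2_{xx}L(x^*,y^*)$ is positive definite, and the second derivatives of $f,g,h$ are Lipschitz near $x^*$.

Strong regularity [24] means the following. For small $\zeta=(\zeta_1,\zeta_2)$, the problem

$$\min\ (\nabla f(x^*)+\zeta_1)^Tw+\tfrac12w^TWw\quad\text{s.t.}\quad G(x^*)+\nabla G(x^*)^Tw+\zeta_2\in\{0\}\times K \tag{16}$$

has a unique KKT pair $S(\zeta)$ near $(0,y^*)$, and $S$ is Lipschitz. In particular, $y^*$ is the only multiplier at $x^*$. By Robinson's theorem [24], if small vectors $\zeta_1,\zeta_2$ are added to $\nabla_xL$ and $G$ in (2), then any solution near $(x^*,y^*)$ is within $O(\|\zeta\|)$ of it.

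When $W$ is positive definite, nondegeneracy of $x^*$ implies strong regularity; see [4] for NSOCP and [25] for NSDP. Positive definiteness of $W$ is forced once exact Hessians are used under (A.3). So (A.5) is the setting of [16, Theorem 2] combined with (A.3).

**Lemma 7** *Suppose that (A.1)–(A.3) and (A.5) hold and that $x^*$ is an accumulation point of $\{x^k\}$. Then $(x^k,y^k,\Delta x^k)\to(x^*,y^*,0)$ R-linearly, and*

$$\|w^k\|+\|y^k-y^*\|=O\big(\|(M_k-\nabla^2_{xx}L(x^k,y^k))\Delta x^k\|+\|\Delta x^k\|^2\big). \tag{17}$$

**Proof** By (5) and (6), the pair $(x^k+\Delta x^k,y^k)$ solves (2) with a perturbation bounded by the right side of (17), provided that $x^k$ is near $x^*$ and $k$ is large. For such $k$, Theorem 1 and the uniqueness of $y^*$ show that $y^k$ is near $y^*$. Hence (17) holds for all large $k$ for which $x^k$ lies in a fixed small ball around $x^*$.

For these $k$, (17) gives $e_k=O(\|\Delta x^k\|)$. Since $\Delta x^k\to0$, the point $x^{k+1}$ lies in the same ball. So the whole sequence converges.

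Since $W$ is positive definite, $\Pi_k\ge L(x^k,y^*)-f(x^*)\ge0$ for large $k$. By (6) and (11),

$$\hat f_k\le L(x^k,y^k)\le L(x^*,y^k)+O(\|\Delta x^k\|^2)\le f(x^*)+O(\|\Delta x^k\|^2).$$

By (7), we have $\|\Delta x^k\|^2=O(\Pi_k-\Pi_{k+1})$. Thus (12) gives

$$\Pi_{k+1}\le(1-\beta t_\circ)\Pi_k+C(\Pi_k-\Pi_{k+1})$$

for some $C>0$. Hence $\Pi_k\to0$ geometrically, and so do $\|\Delta x^k\|$, $e_k$ and $\|y^k-y^*\|$. ■

**Modified Newton formula.** Here $M_k=\nabla^2_{xx}L(x^k,y^{k-1})$ whenever $k\ge1$ and this matrix is positive definite. In place of (9) we use $\eta_0:=1$ and

$$\eta_k:=\min\Big\{1,\ \delta_k\exp\sqrt{|\log\delta_k|}\Big\},\qquad\delta_k:=\|\Delta x^k\|+\|y^k-y^{k-1}\|. \tag{18}$$

**Theorem 3** *Suppose that (A.5) holds, and let the modified Newton formula and rule (18) be used. Consider runs that satisfy (A.1)–(A.3) and have $x^*$ as an accumulation point. The conclusion below holds*

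(a) *with probability one, if Step 3 is used;*

(b) *for every such run, if Step 3′ is used and $f,g,h$ are $C^3$ near $x^*$.*

*The first trial step is accepted for all large $k$, the sequence $\{(x^k,y^k)\}$ converges R-quadratically to $(x^*,y^*)$, and*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{2-\varepsilon})\quad\text{for every }\varepsilon>0.$$

**Proof** By Lemma 7, $\delta_k\to0$ R-linearly, the exact Hessian is used for large $k$, and

$$\|w^k\|+\|y^k-y^*\|=O(\delta_k\|\Delta x^k\|).$$

Thus $\epsilon_k=O(\delta_k)$ and (A.4) holds. Moreover, $\eta_k\to0$ and $\sum\delta_k/\eta_k<\infty$. By (13),

$$e_{k+1}=(1-t_k)e_k\big(1+O(\delta_k/\eta_k)\big).$$

So $e_k/\rho_k$ has a positive limit. Also $\|y^k-y^*\|=o(\eta_ke_k)=o(e_{k+1})$. Consequently,

$$\delta_k/e_k\to1,\qquad\|w^k\|+\|y^k-y^*\|=O(e_k^2),\qquad\|y^{k-1}-y^*\|=o(e_k). \tag{19}$$

Put $\ell_k:=\log(1/e_k)$. At successful iterations we obtain

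$$\ell_{k+1}=2\ell_k-\sqrt{\ell_k}+O(1). \tag{20}$$

If (20) holds for all large $k$, then $\ell_k$ grows geometrically and $\ell_{k+1}/(2\ell_k)=1+O(\ell_k^{-1/2})$. Hence $\ell_k/2^k$ has a positive limit, and both rates follow. It remains to prove that all late iterations are successful.

(a) By Lemma 4 and (20), $\ell_k$ grows at least geometrically. Since $\epsilon_k/\eta_k=O(\exp(-\sqrt{\ell_k}))$, we get $(\epsilon_k/\eta_k)^{1/k}\to0$. So Proposition 1 applies.

(b) We first determine the limiting shape of the iterates. By (13),

$$v^{k+1}/\rho_{k+1}=v^k/\rho_k+w^k/(\tau_k\rho_k).$$

The increments are $O(\delta_k/\eta_k)$, so $v^k/\rho_k$ converges to some $v\ne0$. Expand (5) and (6) about $x^*$ and use (19). This shows that $(w^k,y^k)=S(\zeta^k)$, where

$$\zeta^k=-\tfrac12\rho_k^2\big(\nabla^3_{xxx}L(x^*,y^*)[v,v],\ \nabla^2G(x^*)[v,v]\big)+o(\rho_k^2).$$

The map $S$ is Lipschitz and semialgebraic. Its difference quotients along a ray are bounded semialgebraic functions of one variable, and therefore converge. Hence $w^k/\rho_k^2$ converges to some $\bar w$. Summing the increments gives

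$$v-v^{k+1}/\rho_{k+1}=A_k(\bar w+o(1)),\qquad A_k:=\sum_{i>k}\rho_i/\tau_i<\infty. \tag{21}$$

With Step 3′, every iteration is good. By Lemma 3, infinitely many are successful. Suppose that infinitely many are also unsuccessful. Then there are infinitely many $k$ such that iteration $k$ is unsuccessful and iteration $k+1$ is successful. We restrict attention to these $k$.

Lemma 2(c) and (4) give $D(v^k)=O(\rho_k^2)$, and hence $D(v)=0$. Since $A_k\ge\rho_{k+1}/\eta_{k+1}$, we have $\rho_{k+1}/A_k\to0$.

Let $\tilde y^k$ attain the maximum in (3) at $x^{k+1}$, and put $\phi_k(x):=L(x,\tilde y^k)-f(x^*)$. Then $\phi_k\le\Pi$ and $\phi_k(x^{k+1})=\Pi_{k+1}\ge0$. By (4), we also have $\phi_k(x^*+\rho_{k+1}v)\le O(\rho_{k+1}^2)$. Subtracting and expanding at $x^*$, we get

$$\nabla\phi_k(x^*)^T(\rho_{k+1}v-v^{k+1})\le O(\rho_{k+1}^2).$$

Divide by $\rho_{k+1}A_k$ and use (21). This gives $\nabla\phi_k(x^*)^T\bar w\le o(1)$.

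Now let $\chi(t):=\phi_k(x^k+t\Delta x^k)$. We have three estimates:

- $\chi(0)\le\Pi_k$.
- $\chi(0)+\chi'(0)\le o(\rho_k^2)$, by (11), Lemma 2(b) and the positive definiteness of $W$.
- $\chi(1)=\phi_k(x^*+w^k)\le o(\rho_k^2)$, by $\phi_k(x^*)\le0$ and the inequality just proved.

The function $\chi$ differs from its quadratic Taylor polynomial by $o(\rho_k^2)$, uniformly on $[0,1]$. Therefore

$$\chi(t)=(1-t)\chi(0)+t(1-t)\big(\chi(0)+\chi'(0)\big)+t^2\chi(1)+o(\rho_k^2)\le(1-t)\Pi_k+o(\rho_k^2).$$

Take $t=t_k\ge t_\circ$. With Lemma 2(a), this yields $\Pi_k-\Pi_{k+1}\ge(\frac12-o(1))t_kq_k$. This contradicts (10), since $\sigma'<\frac12$. ■

**Quasi-Newton formula.** Put $s^k:=x^{k+1}-x^k$ and $z^k:=\nabla_xL(x^{k+1},y^k)-\nabla_xL(x^k,y^k)$. Powell's damped BFGS formula [22] is

$$M_{k+1}=M_k-\frac{M_ks^ks^{kT}M_k}{s^{kT}M_ks^k}+\frac{u^ku^{kT}}{s^{kT}u^k},\qquad u^k=\vartheta_kz^k+(1-\vartheta_k)M_ks^k.$$

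Here $\vartheta_k=1$ if $s^{kT}z^k\ge0.2\,s^{kT}M_ks^k$. Otherwise $\vartheta_k=0.8\,s^{kT}M_ks^k/(s^{kT}M_ks^k-s^{kT}z^k)$.

**Theorem 4** *Suppose that (A.5) holds, and let the quasi-Newton formula, Step 3 and rule (9) be used. With probability one, if the run satisfies (A.1)–(A.3) and has $x^*$ as an accumulation point, then the first trial step is accepted for all large $k$ and $x^k\to x^*$ Q-superlinearly.*

**Proof** By Theorem 2 and Lemma 7, it suffices to show that $(M_k-W)s^k=o(\|s^k\|)$. We adapt the argument of Byrd and Nocedal [5].

The update is invariant under linear changes of variables, so we may take $W=I$. By Lemma 7, $\|z^k-s^k\|\le\kappa_k\|s^k\|$ with $\sum\kappa_k<\infty$. In particular, $s^{kT}z^k>0$ and $\vartheta_k\in[0.8,1]$ for large $k$.

Let $\Phi(M):=\operatorname{tr}M-\log\det M\ge n$. Then $\Phi(M_{k+1})-\Phi(M_k)=H_k(u^k)$, where

$$H_k(u):=\frac{\|u\|^2}{s^{kT}u}-\frac{\|M_ks^k\|^2}{s^{kT}M_ks^k}-\log\frac{s^{kT}u}{s^{kT}M_ks^k}.$$

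The function $H_k$ is convex on $\{u\mid s^{kT}u>0\}$ and vanishes at $M_ks^k$. Hence

$$H_k(u^k)\le\vartheta_kH_k(z^k)=\vartheta_kH_k(s^k)+O(\kappa_k).$$

Put $\hat s:=s^k/\|s^k\|$ and $a:=\hat s^TM_k\hat s$. By (A.3), there is $c_0>0$ such that

$$-H_k(s^k)=\|M_k\hat s-a\hat s\|^2/a+(a-1-\log a)\ge c_0\|M_k\hat s-\hat s\|^2.$$

Summing over $k$ gives $\sum\|(M_k-I)s^k\|^2/\|s^k\|^2<\infty$. ■

The following example shows that Theorems 2 and 3 are false for the original trial steps $1,\beta,\beta^2,\dots$, for every $\beta$.

**Example 1** Consider

$$\min\ \tfrac12x^2-\tfrac13x^3\quad\text{s.t.}\quad x-2x^2\ge0.$$

Assumption (A.5) holds at $x^*=0$, $\mu^*=0$. Take $\alpha_0\ge1$ and use exact Hessians, starting with the multiplier estimate zero. At a small $x>0$, the subproblem has multiplier zero and

$$x+\Delta x=-\frac{x^2}{1-2x}.$$

So the full step reduces the error quadratically. However, $P_\alpha(x+\Delta x)\ge x^2>P_\alpha(x)$, and the unit step is rejected.

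The step $t=\beta$ leads to the feasible point $(1-\beta)x+O(x^2)$. It decreases the penalty function by $\beta(1-\beta/2)x^2+O(x^3)$, and so it is accepted. Thus, from every sufficiently small $x^0>0$, the original method converges only linearly, with factor $1-\beta$.

## 5 Concluding remarks

We have shown that a monotone line search on the $l_1$ penalty function along the uncorrected SQP direction is compatible with Q-superlinear convergence. Under (A.1)–(A.3), and for each given limit, shortened and randomly shifted trial steps almost surely preserve the superlinearity of the directions.

The results have limits. Assumptions (A.1)–(A.3) are inherited from [16] and are not proved here, not even for the quasi-Newton formula. Diehl, Jarre and Vogelbusch [10] showed that convex conic subproblems may fail to produce superlinear directions at all, and our theorems do not address that case. Theorem 3 gives every Q-order below two, but not a Q-quadratic bound. The analysis is asymptotic, and we have made no numerical tests. It remains open whether a deterministic rule can achieve the generality of Theorem 2.

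## A Proof of Lemma 6

Let $\alpha$ be such that $D\ge0$. Then $\mathcal C:=\{v\mid D(v)=0\}$ is a closed convex cone. For a unit vector $v\in\mathcal C$, define

$$E(v):=\{w\mid v\pm aw\in\mathcal C\text{ for some }a>0\},\qquad T_v(w):=\inf\{\tau\ge0\mid\tau v+w\in\mathcal C\}.$$

The set $E(v)$ is a linear subspace. On it, $T_v$ is finite and sublinear, hence continuous, and it vanishes wherever $D$ does. Also $\tau v+w\in\mathcal C$ for all $\tau\ge T_v(w)$.

For a unit vector $v$ and $\theta>0$, put $\omega(v,\theta):=D(v)$ if $v\notin\mathcal C$. If $v\in\mathcal C$, put

$$\omega(v,\theta):=\inf\big(\{1\}\cup\{D(w)\mid w\in E(v),\ \|w\|\le1,\ T_v(w)\ge\theta\}\big).$$

By compactness, $\omega>0$. We extend $\omega$ to all $v\ne0$ by $\omega(v,\theta):=\omega(v/\|v\|,\theta)$.

**Choice of $\mathcal P$.** By the Tarski–Seidenberg theorem [2], membership in $\mathcal C$ is determined by the signs of finitely many polynomials in $(\alpha,v)$. Likewise, the relation $z=\omega(v,\theta)$ is determined by the signs of finitely many polynomials $Q(\alpha,v,\theta,z)$.

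Both relations are invariant under $v\mapsto sv$ with $s>0$. For small $s$, the sign of a polynomial at $sv$ is determined by the signs of its homogeneous components at $v$. So all these polynomials may be taken homogeneous in $v$. Let $\mathcal P$ consist of the polynomials describing $\mathcal C$, together with the coefficients $\Psi_{ij}$ in the expansions

$$Q=\sum_{i,j}\Psi_{ij}(\alpha,v)\theta^iz^j.$$

Let $\nu-1$ be the largest degree of any $Q$ in $\theta$.

**A lower bound for $\omega$.** Let $v,w,\delta,\theta$ be as in the lemma, with $c\le1$ small enough for the estimates below. Some $Q(\alpha,v,\theta,\cdot)$ is a nonzero polynomial that vanishes at $\omega(v,\theta)$. Otherwise all the signs would be constant for $z$ near $\omega(v,\theta)$, and the graph of $\omega$ would contain a vertical segment.

Write this polynomial as $\sum_ja_jz^j$, and let $a_{j_0}$ be its lowest nonzero coefficient. By (a), each $\Psi_{ij_0}(\alpha,v)$ is either zero or at least $\delta$ in absolute value. All of them are bounded on the unit sphere. For $\theta\le c\delta$, the lowest nonzero term of $a_{j_0}=\sum_i\Psi_{ij_0}(\alpha,v)\theta^i$ therefore dominates, and

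$$|a_{j_0}|\ge\tfrac12\delta\theta^{\nu-1}.$$

If $\omega\le1$, the equation $\sum_ja_j\omega^j=0$ gives $|a_{j_0}|\le A\omega$, where $A$ depends only on $\mathcal P$ and $\alpha$. With $c\le1/(2A)$, we conclude that

$$\omega(v,\theta)\ge\theta^\nu. \tag{22}$$

If $\omega>1$, then (22) is trivial.

**Conclusion.** By (b) and (22), $D(v)<\omega(v,\theta)$. This forces $v\in\mathcal C$.

The members of $\mathcal P$ are Lipschitz on the ball of radius two. By (a), each of them has the same sign at $v+aw$ as at $v$ whenever $|a|\,\|w\|\le\theta\le c\delta$. Hence $v+aw\in\mathcal C$ for these $a$. This shows that $w\in E(v)$ and $T_v(w)\le\|w\|/\theta$.

Finally, $D(w)<\omega(v,\theta)$ by (b) and (22), so $T_v(w)<\theta$. Thus $T_v(w)\le\min\{\theta,\|w\|/\theta\}$, which proves the lemma. ■

## References

[1] A. S. Berahas, R. Bollapragada and J. Shi: *Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees.* arXiv:2406.11144, 2024.

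[2] J. Bochnak, M. Coste and M.-F. Roy: *Real Algebraic Geometry.* Springer-Verlag, Berlin, 1998.

[3] J. F. Bonnans: *Asymptotic admissibility of the unit stepsize in exact penalty methods.* SIAM Journal on Control and Optimization, Vol. 27, 1989, pp. 631-641.

[4] J. F. Bonnans and H. Ramírez: *Perturbation analysis of second-order cone programming problems.* Mathematical Programming, Vol. 104, 2005, pp. 205-227.

[5] R. H. Byrd and J. Nocedal: *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization.* SIAM Journal on Numerical Analysis, Vol. 26, 1989, pp. 727-739.

[6] R. H. Byrd, R. B. Schnabel and G. A. Shultz: *A trust region algorithm for nonlinearly constrained optimization.* SIAM Journal on Numerical Analysis, Vol. 24, 1987, pp. 1152-1170.

[7] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal and H. C. Pedersen: *The watchdog technique for forcing convergence in algorithms for constrained optimization.* Mathematical Programming Study, Vol. 16, 1982, pp. 1-17.

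[8] R. Correa and H. Ramírez: *A global algorithm for nonlinear semidefinite programming.* SIAM Journal on Optimization, Vol. 15, 2004, pp. 303-318.

[9] J. E. Dennis and J. J. Moré: *Quasi-Newton methods, motivation and theory.* SIAM Review, Vol. 19, 1977, pp. 46-89.

[10] M. Diehl, F. Jarre and C. H. Vogelbusch: *Loss of superlinear convergence for an SQP-type method with conic constraints.* SIAM Journal on Optimization, Vol. 16, 2006, pp. 1201-1210.

[11] N. Dimou and M. J. O'Neill: *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization.* arXiv:2604.02747, 2026.

[12] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya and Y. Zhang: *On the formulation and theory of the Newton interior-point method for nonlinear programming.* Journal of Optimization Theory and Applications, Vol. 89, 1996, pp. 507-541.

[13] M. Fukushima: *A successive quadratic programming algorithm with global and superlinear convergence properties.* Mathematical Programming, Vol. 35, 1986, pp. 253-264.

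[14] A. A. Goldstein: *On steepest descent.* SIAM Journal on Control, Vol. 3, 1965, pp. 147-151.

[15] S. P. Han: *A globally convergent method for nonlinear programming.* Journal of Optimization Theory and Applications, Vol. 22, 1977, pp. 297-309.

[16] H. Kato: *Sequential quadratic programming method for nonlinear second-order cone programming problems.* Thesis supervised by M. Fukushima, Graduate School of Informatics, Kyoto University, 2006.

[17] H. Kato and M. Fukushima: *An SQP-type algorithm for nonlinear second-order cone programs.* Optimization Letters, Vol. 1, 2007, pp. 129-144.

[18] X. Luo and A. Wächter: *A quadratically convergent sequential programming method for second-order cone programs capable of warm starts.* arXiv:2207.03082, 2022.

[19] N. Maratos: *Exact penalty function algorithms for finite dimensional and control optimization problems.* Ph.D. thesis, University of London, 1978.

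[20] D. Q. Mayne and E. Polak: *A superlinearly convergent algorithm for constrained optimization problems.* Mathematical Programming Study, Vol. 16, 1982, pp. 45-61.

[21] E. R. Panier and A. L. Tits: *Avoiding the Maratos effect by means of a nonmonotone line search I. General constrained problems.* SIAM Journal on Numerical Analysis, Vol. 28, 1991, pp. 1183-1195.

[22] M. J. D. Powell: *A fast algorithm for nonlinearly constrained optimization calculations.* Lecture Notes in Mathematics, Vol. 630, Springer-Verlag, Berlin, 1978, pp. 144-157.

[23] M. J. D. Powell and Y. Yuan: *A recursive quadratic programming algorithm that uses differentiable exact penalty functions.* Mathematical Programming, Vol. 35, 1986, pp. 265-278.

[24] S. M. Robinson: *Strongly regular generalized equations.* Mathematics of Operations Research, Vol. 5, 1980, pp. 43-62.

[25] D. Sun: *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications.* Mathematics of Operations Research, Vol. 31, 2006, pp. 761-776.

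[26] D. Sun and J. Sun: *Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems.* SIAM Journal on Numerical Analysis, Vol. 40, 2002, pp. 2352-2367.
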